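# Logarithmic regret for staggering a large population of identical thermal loads under arbitrary wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Xie and Kumar smooth the non-renewable demand of thermal loads with staggered thermostat thresholds, optimized for a known Markov model of the wind and of the users' comfort setting. We ask how much is lost when no such model exists. We consider $N$ identical loads with known constant heating and cooling rates and a common comfort setting with finitely many levels. The wind and the setting are arbitrary piecewise constant signals, fixed in advance and revealed as they occur. In the first part, we give an adaptive threshold policy in which no load transmits anything. Its expected normalized quadratic cost over $[0,T]$ exceeds that of the best threshold distribution in hindsight by $O(\log T+T/N^2)$.

In the second part, we show that a worst-case regret of order $\log T$ is unavoidable, even for a central controller that sees every temperature and uses arbitrary admissible power levels. The term $T/N^2$ is unavoidable for thermostat-like controllers when the lowest comfort level is zero. If two halves of the population have separate comfort settings and discomfort is penalized, the worst-case regret against a separate staggering for each half is at least of order $T^{1/3}$.

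## I. Introduction

Air conditioners can store wind energy by cooling while the wind blows. Since they share the same wind, they tend to move in lockstep, and a common change of the comfort setting then causes a surge of non-renewable demand. Sharma, Xie and Kumar [1] counter this by giving each load a threshold temperature at which it starts to draw grid power. They optimize the distribution of thresholds when the wind and the setting are known Markov chains. For an unknown model they suggest an adaptive heuristic [1, Sec. III-H], without a performance guarantee.

This raises the question of whether staggering needs a stochastic model at all. Suppose that at the end of a season we compute the threshold distribution that would have been best for the wind and settings that actually occurred. How close to its cost could the loads have come without foresight? We show that, for a large population with a common setting, the optimal worst-case excess cost, or *regret*, is of order $\log T$.

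There are three difficulties. First, threshold distributions form an infinite-dimensional class. Second, the cost has curvature only at some thresholds, which the signals select. Third, the wind need never reset the temperatures, so an early mistake may persist indefinitely.

Online convex optimization is applied to load tracking in [2], and mirror descent to a finite-horizon Markov population of water heaters in [3]. For linear systems with adversarial disturbances, regret of order $\sqrt T$ up to logarithms is obtained in [4], and polylogarithmic regret for quadratic or strongly convex costs in [5], [6]. These bounds depend on the dimension and compare against stabilizing linear controllers. Asgari and Neely [7] treat a single store that forgets its past through geometric leakage. None of these results covers threshold distributions, for which we know of no earlier regret bound.

The closest learning problem is online isotonic regression. Its minimax regret is $T^{1/3}$ up to logarithms, and is linear if the query points are not announced in advance [8]. Our rate is lower because the thermal dynamics sweep through thresholds at a speed bounded away from zero, so the cost never concentrates on one point.

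From [1] we take the monotone coupling of loads and the weighted projection onto distribution functions. We also use projected gradient descent [9], step sizes that shrink with curvature [10], per-coordinate weights [11], and the reduction of a problem with memory to one with movement costs [4], [12]. Logarithmic regret does not in general come with small movement [6]. The new ingredient is a weight that grows exponentially with the distance through which the distribution function has been pushed down at each point. This makes the total movement logarithmic, and the monotonicity constraint lets the curvature at one point pay for the weight added at others.

Section II gives the model and states the results. Section III constructs and analyzes the policy. Section IV proves the lower bounds and treats two comfort settings.

## II. Load dynamics, scenarios and regret criterion

### A. Load model

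We use the loads of [1, Sec. III]. The heating rate is $h>0$, the maximum cooling rate is $c>0$, and $M=h+c$. The upper comfort limit $\theta(t)$ takes values in $0\le\Theta_1<\dots<\Theta_m=\Theta$, where $m\ge2$. The wind is either *calm* and supplies nothing, or *blowing* with a strength $\omega\in(0,c]$ and supplies up to $h+\omega$ to each load.

A *scenario* is a pair of right-continuous, piecewise constant wind and comfort signals, with finitely many switches in each bounded interval.

Load $i$ draws wind power $P_i^w\ge0$ and grid power $P_i^n\ge0$, and
$$\dot x_i=h-P_i^w-P_i^n,\qquad x_i(0)=0 .$$
A controller is *admissible* if it is causal, keeps $x_i\in[0,\Theta]$, and keeps $P_i^w+P_i^n\le M$, with equality whenever $x_i>\theta(t)$. It may be randomized. It is *thermostatic* if, during calm, each load with $x_i\le\theta(t)$ draws either $0$ or $h$. The normalized cost of [1] is
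$$C_T=\int_0^T\Big[\Big(\frac1N\sum_iP_i^n\Big)^2+\frac\gamma N\sum_i\big((x_i-\theta)^+\big)^2\Big]dt,\qquad\gamma\ge0 .$$

### B. Threshold policies

A load with a fixed threshold $z\in[0,\Theta]$ obeys the following rule.

| Wind | Temperature | $\dot x$ | Grid power |
|---|---|---|---|
| calm | $x<\min(z,\theta)$ | $h$ | $0$ |
| calm | $\min(z,\theta)\le x\le\theta$ | $0$ | $h$ |
| calm | $x>\theta$ | $-c$ | $h+c$ |
| blowing | $x=0$ | $0$ | $0$ |
| blowing | $0<x\le\theta$ | $-\omega$ | $0$ |
| blowing | $x>\theta$ | $-c$ | $c-\omega$ |

Let $X(t,z)$ and $G(t,z)$ be its temperature and grid power. In this rule the velocity is nonincreasing in $x$, and both power components are nondecreasing in $x$.

Let $\mathcal U$ be the set of distribution functions on $[0,\Theta]$. We identify it with the closed convex set of nondecreasing $[0,1]$-valued elements of $L^2(0,\Theta)$, any missing mass being placed at $\Theta$. The cost of the staggering $u\in\mathcal U$ is
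$$C_T(u)=\int_0^T\Big[p_u(t)^2+\gamma\int\big((X(t,z)-\theta)^+\big)^2du(z)\Big]dt,\qquad p_u(t)=\int G(t,z)\,du(z).$$
The regret of a controller on a given scenario is
$$\mathcal R_T=\mathbb E\,C_T-\inf_{u\in\mathcal U}C_T(u),$$
where the expectation is over the controller's randomness. The infimum includes every vector of $N$ thresholds.

### C. Nature of the optimal regret

Put
$$\Lambda=2M+\frac{2\gamma\Theta^2}{c},\qquad K=2+\frac ch,\qquad\kappa=\frac{h}{2M(2K)^m}.$$
Unspecified constants depend only on $h,c,\gamma$ and the comfort levels.

**Theorem 1.** *There is an admissible thermostatic policy, independent of $T$, such that on every scenario and for all $T$ and $N$,*
$$\mathcal R_T\le3\Lambda\Theta+\frac{5\Lambda\Theta}{\kappa}\ln\Big(1+\frac{hT}{\Theta}\Big)+\frac{M^2T}{4N^2}.$$
*Each load uses only the model constants, $N$, its own index and temperature, the two signals so far, and one shared random number.*

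**Theorem 2.** *There are constants $k_1,k_2,T_0>0$ such that the following hold for all $N$ and all $T\ge T_0$.*

1. *Every admissible controller has $\mathcal R_T\ge k_1\ln T$ on some scenario.*
2. *If $\Theta_1=0$, every admissible thermostatic controller has $\mathcal R_T\ge k_2T/N^2$ on some scenario.*

Thus the minimax regret is of order exactly $\log T$ whenever $N\ge\sqrt T$. Theorem 1 can also be averaged over a random scenario. In the Markov model of [1], it gives an expected long-run average cost at most $M^2/(4N^2)$ above that of the best staggering, without knowledge of the transition rates.

Now let $N$ be even, and let each half of the population have its own comfort signal. The benchmark may then choose a separate distribution for each half.

**Theorem 3.** *Suppose there are two comfort signals and $\gamma>0$. There is a constant $k_3>0$ such that, for large $T$, every admissible controller has $\mathcal R_T\ge k_3T^{1/3}$ on some scenario. If $\Theta_1=0$, this improves to $k_3\sqrt T$. Conversely, a policy that knows $T$ achieves $\mathcal R_T=O(\sqrt T+T/N^2)$ on every scenario, for $T\ge 1$.*

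## III. Adaptive architecture using a threshold policy

Cut $[0,T]$ at the switching times into *rounds* $r=1,\dots,R$, of lengths $\tau_r$. Let $L_r(u)$ be the part of $C_T(u)$ incurred in round $r$. Let $X_r(z)$ be the value of $X(t,z)$ at the start of round $r$, and let $X_{R+1}=X(T,\cdot)$. Integrals without a differential are over $z\in(0,\Theta)$.

### A. Evaluating the cost of one round

Within a round we measure time $s$ from its start. For a measurable function $p:[0,\tau_r]\to[0,M]$, define
$$\phi(z)=\int_0^{\tau_r}\Big[2p(s)G(s,z)+\gamma\big((X(s,z)-\theta)^+\big)^2\Big]ds,\qquad g=-\phi'.\tag{1}$$

**Lemma 1.** *Each $X_r$ is nondecreasing and 1-Lipschitz, with $X_r(0)=0$. Put*
$$\sigma_r=X_r',\qquad\rho_r=(\sigma_{r+1}-\sigma_r)^+,\qquad\eta_r=(\sigma_r-\sigma_{r+1})^+.$$
*Then $\int\rho_r\le h\tau_r$, the function $\phi$ is Lipschitz, and $-\Lambda\le g\le2M\rho_r\le\Lambda$ almost everywhere.*

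*Proof.* We use induction from $X_1=0$, and write $\tau=\tau_r$. In a calm round, $X_{r+1}(z)=\min(X_r(z)+h\tau,z)$ for $z\le\theta$. For $z\ge\theta$ in a calm round, and for all $z$ in a blowing round, the rule does not depend on $z$. There $X_{r+1}=F\circ X_r$, where $F$ is the flow of a nonincreasing velocity field. Such an $F$ is nondecreasing and 1-Lipschitz. The load with $z=0$ stays at $0$. This proves the first claim, and shows that $\rho_r=0$ in blowing rounds.

Define the Lipschitz functions
$$t_1(z)=\frac{(\min(z,\theta)-X_r(z))^+}{h},\qquad t_2(z)=\frac{(X_r(z)-\theta)^+}{c}.$$
The function $t_1$ vanishes at $0$, is nondecreasing on $[0,\theta]$, and is nonincreasing on $[\theta,\Theta]$. The function $t_2$ is nondecreasing and vanishes on $[0,\theta]$. The threshold rule gives
$$G(s,z)=\begin{cases}h-h\mathbf 1\{s<t_1(z)\}+c\mathbf 1\{s<t_2(z)\}&\text{if calm,}\\ (c-\omega)\mathbf 1\{s<t_2(z)\}&\text{if blowing.}\end{cases}\tag{2}$$
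In a calm round we have $X_{r+1}-X_r=h(t_1\wedge\tau)-c(t_2\wedge\tau)$. Hence
$$\rho_r=h(t_1\wedge\tau)'\mathbf 1_{z<\theta},\qquad\eta_r=\big[-h(t_1\wedge\tau)'+c(t_2\wedge\tau)'\big]\mathbf 1_{z>\theta},\tag{3}$$
and so $\int\rho_r\le h\tau$.

Now use (2), (3) and $0\le p\le M$. In a calm round, the power term of $\phi$ has derivative in $[-2M\rho_r,0]$ below $\theta$ and in $[0,2M\eta_r]$ above $\theta$. In a blowing round, its derivative lies in $[0,2M]$. The discomfort term equals $\gamma\int_0^\tau((X_r(z)-\theta-cs)^+)^2ds$, whose derivative lies in $[0,\gamma\Theta^2/c]$. Since $\rho_r,\eta_r\le1$, the bounds on $g$ follow. ∎

Take $p=p_u$ in (1). Expanding the square and integrating by parts gives, for all $u,v\in\mathcal U$,
$$L_r(u)-L_r(v)=\int g\,(u-v)-Q_r(u,v),\qquad Q_r(u,v)=\int_0^{\tau_r}(p_u-p_v)^2ds.\tag{4}$$

### B. Curvature under multiple comfort levels

We would like $Q_r$ to control $\int\rho_r(u-v)^2$. This can fail in a single round, because an error below $\theta$ can cancel an error above it. Such a cancellation uses up slope of $X_r$ above $\theta$. That slope must have been created earlier under a higher comfort level, so the estimate can be recovered by summing over rounds.

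**Lemma 2.** *Let $v,u_1,\dots,u_{R+1}\in\mathcal U$. Put $e_r=u_r-v$ and $Q_r=Q_r(u_r,v)$. Then*
$$4M\kappa\sum_r\int\rho_re_r^2\le2\sum_rQ_r+h\sum_r\|u_{r+1}-u_r\|_1 .$$

*Proof.* Consider a calm round and drop the index $r$. Let $d(s)\in(0,\theta)$ and $a(s)\in(\theta,\Theta)$ solve $t_1=s$, and let $b(s)\in(\theta,\Theta)$ solve $t_2=s$. For all but countably many $s$, each solution that exists is unique and is a continuity point of $e$. A term involving a solution that does not exist is read as zero.

For such $s$, the set $\{t_1>s\}$ is $(d,a)$, or $(d,\Theta]$, or empty. The set $\{t_2>s\}$ is $(b,\Theta]$ or empty. Since $e(\Theta)=0$, equation (2) gives
$$q(s):=p_u(s)-p_v(s)=h\,e(d)-h\,e(a)-c\,e(b).$$
By Cauchy–Schwarz,
$$h^2e(d)^2\le(2h+c)\big[q^2/h+h\,e(a)^2+c\,e(b)^2\big].$$
Changing variables along the monotone Lipschitz functions in (3) gives
$$\int\rho e^2=\int_0^\tau h\,e(d)^2ds,\qquad\int\eta e^2=\int_0^\tau\big[h\,e(a)^2+c\,e(b)^2\big]ds.$$
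Therefore
$$\int\rho e^2\le K\Big(\frac Qh+\int\eta e^2\Big).\tag{5}$$

Set $\Theta_0=0$, and let $\alpha(z)=\alpha_j:=2h(2K)^{j-m-1}$ on $(\Theta_{j-1},\Theta_j]$. Then $4M\kappa\le\alpha\le h/K\le h/2$. If $\theta=\Theta_j$, then $\alpha\le\alpha_j$ where $\rho>0$, and $\alpha\ge2K\alpha_j$ where $\eta>0$. Multiplying (5) by $\alpha_j$ thus gives
$$\int\alpha\rho e^2\le Q+\frac12\int\alpha\eta e^2.$$
This also holds in blowing rounds, where $\rho=0$. Since $\eta_r-\rho_r=\sigma_r-\sigma_{r+1}$, it can be rewritten as
$$\int\alpha\rho_re_r^2\le2Q_r+\int\alpha(\sigma_r-\sigma_{r+1})e_r^2 .$$

Finally, we have $\sigma_1=0$, $0\le\sigma_r\le1$ and $|e_r|\le1$. Summation by parts gives, pointwise,
$$\sum_{r=1}^R(\sigma_r-\sigma_{r+1})e_r^2\le\sum_{r=2}^R\sigma_r(e_r^2-e_{r-1}^2)\le2\sum_{r=2}^R|u_r-u_{r-1}|.$$
The bounds on $\alpha$ complete the proof. ∎

### C. Algorithm for the continuum limit

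Let $\mathcal P_w$ be the projection onto $\mathcal U$ in $L^2(w\,dz)$. Start with any $u_1\in\mathcal U$ and with $w_1\equiv M$. At the end of round $r$, compute $g_r$ from (1) with $p=p_{u_r}$. Split it into positive and negative parts, $g_r=g_r^+-g_r^-$, and set
$$\begin{aligned}\bar u_r&=\mathcal P_{w_r}\big[u_r-g_r^+/w_r\big],\qquad\delta_r=u_r-\bar u_r,\\ w_{r+1}&=w_r(1+2\kappa\delta_r),\\ u_{r+1}&=\mathcal P_{w_{r+1}}\big[\bar u_r+g_r^-/w_{r+1}\big].\end{aligned}\tag{6}$$
The weight grows wherever the distribution function has moved down. This includes points with zero gradient that were dragged down by their neighbors through the monotonicity constraint.

The movement in round $r$ is $V_r=\|\delta_r\|_1+\|u_{r+1}-\bar u_r\|_1$, and the total movement is $V=\sum_rV_r$. The update after round $R$ is used only in the analysis.

**Lemma 3.** *Run (6) with any $\kappa\in[0,\frac12]$ and any constant $w_1>0$. Then $\delta_r\ge0$, $u_{r+1}\ge\bar u_r$, and $\int w_r\delta_r\le\int g_r^+$. Moreover, for $v\in\mathcal U$, with $e_r=u_r-v$ and $\bar e_r=\bar u_r-v$,*
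$$\int g_re_r\le\frac12\int w_re_r^2-\frac12\int w_{r+1}e_{r+1}^2+\kappa\int g_r^+\bar e_r^2+\Lambda V_r .\tag{7}$$

*Proof.* The function $\min(\bar u_r,u_r)$ lies in $\mathcal U$ and is pointwise at least as close to $u_r-g_r^+/w_r$ as $\bar u_r$ is. Uniqueness of the projection gives $\delta_r\ge0$. Similarly, $u_{r+1}\ge\bar u_r$.

The first projection satisfies
$$\int(w_r\delta_r-g_r^+)(f-\bar u_r)\le0\qquad\text{for all }f\in\mathcal U.\tag{8}$$
Take $f=\min(\bar u_r+\epsilon,1)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Since $\delta_r=0$ where $\bar u_r=1$, we obtain $\int w_r\delta_r\le\int g_r^+$.

The main step is a nonlinear choice of $f$. Let $\psi(e)=e-\kappa e^2$, so that $0\le\psi'\le2$ on $[-1,1]$. The map $(x,y)\mapsto x-\frac12\psi(x-y)$ is then nondecreasing in both variables on $[0,1]^2$, and it equals $x$ on the diagonal. Hence $f=\bar u_r-\frac12\psi(\bar e_r)$ belongs to $\mathcal U$. With this $f$, (8) gives
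$$\int g_r^+\psi(\bar e_r)\le\int w_r\delta_r\psi(\bar e_r).$$
Since $e_r=\bar e_r+\delta_r$, we also have the identity
$$w_r\delta_r\psi(\bar e_r)=\tfrac12w_re_r^2-\tfrac12w_{r+1}\bar e_r^2-\tfrac12w_r\delta_r^2 .$$
Therefore
$$\int g_r^+\bar e_r\le\frac12\int w_re_r^2-\frac12\int w_{r+1}\bar e_r^2+\kappa\int g_r^+\bar e_r^2 .\tag{9}$$

The variational inequality of the second projection, tested at $v$, gives
$$-\int g_r^-e_{r+1}\le\int w_{r+1}(\bar e_r-e_{r+1})e_{r+1}\le\frac12\int w_{r+1}(\bar e_r^2-e_{r+1}^2).\tag{10}$$
Finally,
$$g_re_r=g_r^+\bar e_r-g_r^-e_{r+1}+g_r^+\delta_r+g_r^-(u_{r+1}-u_r).$$
The last two terms integrate to at most $\Lambda V_r$, because $u_{r+1}-u_r\le u_{r+1}-\bar u_r$. Adding (9) and (10) proves (7). ∎

**Lemma 4.** *With $w_1\equiv M$ and $\kappa$ as in Section II,*
$$V\le\Theta+\frac{2\Theta}{\kappa}\ln\Big(1+\frac{hT}\Theta\Big),$$
*and for every $v\in\mathcal U$,*
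$$\sum_rL_r(u_r)-C_T(v)\le\frac{M\Theta}2+(\Lambda+h)V .$$

*Proof.* By Lemmas 1 and 3, and since $4\kappa\le1$,
$$\int(w_{r+1}-w_r)=2\kappa\int w_r\delta_r\le2\kappa\int g_r^+\le Mh\tau_r .$$
So the average of $w_{R+1}/M$ over $(0,\Theta)$ is at most $1+hT/\Theta$. On the other hand,
$$\ln\frac{w_{R+1}}M=\sum_r\ln(1+2\kappa\delta_r)\ge\kappa\sum_r\delta_r .$$
Jensen's inequality gives $\sum_r\|\delta_r\|_1\le(\Theta/\kappa)\ln(1+hT/\Theta)$. The total upward movement exceeds the total downward movement by $\int(u_{R+1}-u_1)\le\Theta$. This proves the first bound.

For the second, use $g_r^+\le2M\rho_r\le2M$, $\bar e_r^2\le e_r^2+2\delta_r$ and $4M\kappa\le h/2$. Together with Lemma 2, these give
$$\kappa\sum_r\int g_r^+\bar e_r^2\le2M\kappa\sum_r\int\rho_re_r^2+\frac h2V\le\sum_rQ_r+hV .$$
Now sum (7) over $r$ and substitute into (4). The terms $Q_r$ cancel, and the weighted terms telescope to at most $M\Theta/2$. ∎

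### D. Implementation for finitely many loads

Every thermostat observes both signals, so each can compute $u_r$ by itself. Draw one shared $\xi$, uniform on $(0,1)$. In round $r$, load $i$ takes the threshold
$$Z_{i,r}=u_r^{-1}\Big(\frac{i-\xi}N\Big),\qquad u^{-1}(y)=\min\{z:u(z)\ge y\}.$$
This is systematic sampling [13].

The *reference temperature* of the load is $\hat x_i(t)=X(t,Z_{i,r})$, which it would have had if it had always used its present threshold. The load follows the threshold rule with one change: **during calm, if $\hat x_i<x_i\le\theta$, it draws $h$ and holds its temperature.** This policy is admissible and thermostatic.

**Lemma 5.** *Under this policy,*
$$\mathbb E\,C_T\le\sum_rL_r(u_r)+\Lambda V+\frac{M^2T}{4N^2}.$$

*Proof.* We first bound the cost of the reference loads, whose grid powers are $\hat P_i=G(t,Z_{i,r})$. The sequence $u_r$ does not depend on $\xi$, and the empirical distribution of the $Z_{i,r}$ has mean $u_r$. Almost surely, the number of thresholds in a given interval takes one of two consecutive integer values. Its standard deviation is therefore at most $1/2$. By (2), $\frac1N\sum_i\hat P_i$ has mean $p_{u_r}$ and standard deviation at most $M/(2N)$. The discomfort cost is linear in the empirical distribution. So the expected reference cost is at most $\sum_rL_r(u_r)+M^2T/(4N^2)$.

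Next let $\epsilon_i=x_i-\hat x_i$. The true cost rate exceeds the reference cost rate by at most the average over $i$ of
$$B_i=2M(P_i^n-\hat P_i)^++2\gamma\Theta\,\epsilon_i^+\mathbf 1\{x_i>\theta\}.$$
If $\epsilon_i\le0$, the load and its reference obey the same monotone rule. Then $\epsilon_i\le0$ and $B_i=0$ until the round ends. While $\epsilon_i>0$, the rules give
$$P_i^n\ge\hat P_i,\qquad\dot\epsilon_i\le-(P_i^n-\hat P_i),\qquad\dot x_i\le-c\,\mathbf 1\{x_i>\theta\}.$$
Hence the nonnegative function $\Psi_i=\epsilon_i^+(2M+2\gamma\Theta x_i/c)$ satisfies $\dot\Psi_i\le-B_i$ almost everywhere within rounds.

We have $\Psi_i(0)=0$. Between rounds, $\Psi_i$ increases by at most $\Lambda|Z_{i,r+1}-Z_{i,r}|$, because $X_{r+1}$ is 1-Lipschitz. Thus
$$\int_0^TB_i\,dt\le\Lambda\sum_r|Z_{i,r+1}-Z_{i,r}|.$$
The proof is completed by
$$\mathbb E\,\frac1N\sum_i|Z_{i,r+1}-Z_{i,r}|=\int_0^1|u_{r+1}^{-1}-u_r^{-1}|\,dy=\|u_{r+1}-u_r\|_1\le V_r .\qquad∎$$

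*Proof of Theorem 1.* Lemmas 4 and 5, with $h\le M\le\Lambda/2$, give
$$\mathcal R_T\le\frac{\Lambda\Theta}4+\frac52\Lambda V+\frac{M^2T}{4N^2}.$$
Insert the bound on $V$. ∎

For computation, one may take $u_1$ constant on each of $n$ equal cells and replace $g_r^\pm$ by their cell averages. Each projection is then a weighted isotonic regression, solvable in $O(n)$ operations (see [8]). The proof is unchanged for every $v$ that is constant on the cells. Since $L_r$ is $\Lambda$-Lipschitz in $L^1$ by (4), the regret bound increases by at most $\Lambda\Theta R/n$.

## IV. Limits on adaptation for general controllers

A general controller can beat every fixed staggering, for example by cooling gently before any threshold is reached. A lower bound must therefore use scenarios in which this freedom is worth little. We construct episodes in which a two-point staggering is optimal except for such early cooling, and we make early cooling rarely useful.

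### A. Lower bound under a common comfort setting

Choose $y_0>0$ with $2y_0<\Theta-\Theta_1$ and $2\gamma y_0^2\le hc$. Put $\ell_2=y_0/c$ and
$$D(y)=\int_0^{\ell_2}\big((y-cs)^+\big)^2ds .$$
Then $\gamma D(2y_0)\le2hy_0$. So there is a smallest $y_1\in[y_0,2y_0]$ with $\gamma D(y_1)=2h(y_1-y_0)$. By minimality,
$$2h\min(y,y_0)+\gamma D(y)\ge2hy\qquad\text{for all }y\le y_1,\tag{11}$$
with equality at $y=0$ and at $y=y_1$.

Put $\ell_0=\Theta_1/h$ and $\ell_1=y_1/h$. For $\beta\in(0,1)$, put
$$\bar P=h+c(1-\beta),\qquad\pi=h\beta/\bar P<\beta .$$

Fix $\lambda\in(0,1]$. The scenario consists of $n=\lfloor T/\ell\rfloor$ independent episodes, each of length $\ell=\ell_0+\ell_1+\ell_2+\Theta/c$. Except as stated below, the wind blows with strength $c$ and $\theta=\Theta$.

- Every episode opens with phase 0, a calm of length $\ell_0$.
- With probability $\lambda$ the episode is *long*, and the calm continues through phase 1, of length $\ell_1$.
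- A long episode then has phase 2, of length $\ell_2$. With probability $\pi$ this is a *calm drop*, with $\theta=\Theta_1$ and no wind. With probability $\beta-\pi$ it is a *windy drop*, with $\theta=\Theta_1$ and full wind. Otherwise there is no drop and the wind blows.

Let $u_\beta$ put mass $\beta$ at $\Theta_1$ and mass $1-\beta$ at $\Theta$. Its loads start each episode at $0$. It draws mean grid power $h\beta$ in phase 1, $\bar P$ in a calm drop, and nothing at other times. Write $p(t)$ for the mean grid power of an arbitrary admissible controller.

**Lemma 6.** *In each episode, the expected cost of the controller exceeds that of $u_\beta$ by at least*
$$\lambda\,\mathbb E\Big[\int_{\text{phase 1}}(p-h\beta)^2dt\ \Big|\ \text{long}\Big]-\lambda^2h^2\ell_0 .$$

*Proof.* Consider a long episode, and let $E_0$ and $E_1$ be the integrals of $p$ over phases 0 and 1. Let $Y_i$ equal $y_1$ minus the energy drawn by load $i$ in these two phases. Then $Y_i\le y_1$, and the $Y_i$ have average $y_1-E_0-E_1$. Since the load began the episode at a nonnegative temperature, it enters phase 2 at a temperature $x_i\ge\Theta_1+Y_i$.

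In either kind of drop, its discomfort integral is at least $D(Y_i)$. In a calm drop, compulsory cooling leaves it at a temperature of at most $\max(\Theta_1,x_i-y_0)$. It therefore draws grid energy at least $h\ell_2+\min(Y_i,y_0)$.

Now use $p^2\ge2\bar Pp-\bar P^2$ and $\pi\bar P=h\beta$. Given the history before phase 2, the expected cost of that phase is at least
$$\frac\beta N\sum_i\Big[2h^2\ell_2+2h\min(Y_i,y_0)+\gamma D(Y_i)\Big]-\pi\bar P^2\ell_2 .$$
By (11), this is at least $2h\beta(h\ell_2+y_1-E_0-E_1)-\pi\bar P^2\ell_2$.

The cost of phase 1 equals $\int(p-h\beta)^2dt+2h\beta E_1-h^2\beta^2\ell_1$. Together, the two phases have conditional expected cost at least
$$J+\int_{\text{phase 1}}(p-h\beta)^2dt-2h\beta E_0,\qquad J=2h\beta(h\ell_2+y_1)-\pi\bar P^2\ell_2-h^2\beta^2\ell_1 .$$
For $u_\beta$ we have $Y\in\{0,y_1\}$ and $E_0=0$, and every inequality above is an equality. Its expected cost per episode is thus $\lambda J$.

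Finally, the controller acts in phase 0 before it learns whether the episode is long. That phase contributes
$$\mathbb E\int_{\text{phase 0}}(p^2-2\lambda h\beta p)\,dt\ge-\lambda^2h^2\ell_0$$
to the expected excess. All remaining costs of the controller are nonnegative. ∎

We use the van Trees inequality [14] in the following form. Suppose $\beta$ has a continuously differentiable density on a compact interval, vanishing at the endpoints, with finite Fisher information $I_0$. Suppose the data take finitely many values, with positive smooth probabilities and Fisher information at most $I_1$. Then every estimator satisfies $\mathbb E(\hat\beta-\beta)^2\ge1/(I_0+I_1)$.

*Proof of Theorem 2.* Draw $\beta$ once from such a density on $[1/4,3/4]$. On this interval the probabilities $\pi$, $\beta-\pi$ and $1-\beta$ are smooth and bounded away from zero. So one episode carries Fisher information at most $\lambda I$, for a constant $I$ that we take to be at least $I_0$.

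Let $\hat\beta_k$ be the value of $E_1/(h\ell_1)$ that the controller produces if episode $k$ is long. It depends only on the first $k-1$ episodes and on the controller's own randomness, on which we may condition. Jensen's inequality and the van Trees inequality give
$$\mathbb E\Big[\int_{\text{phase 1}}(p-h\beta)^2dt\ \Big|\ \text{long}\Big]\ge h^2\ell_1\,\mathbb E(\hat\beta_k-\beta)^2\ge\frac{h^2\ell_1}{I\,(1+\lambda(k-1))}.$$
Sum Lemma 6 over the episodes. The regret, averaged over scenarios, is at least
$$\frac{h^2\ell_1}{I}\ln(1+\lambda n)-n\lambda^2h^2\ell_0 .$$
Choosing $\lambda=n^{-1/2}$ proves the first claim.

If $\Theta_1=0$, then $\ell_0=0$. Take $\lambda=1$ and $\beta=1/(2N)$. In phase 1, the mean power of a thermostatic controller is an integer multiple of $h/N$. Lemma 6 then gives an average regret of at least $nh^2\ell_1/(4N^2)$, which proves the second claim. ∎

### B. Extension to two comfort settings

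*Proof of Theorem 3.* Take $\beta=1/2$, and modify phase 2 as follows. A calm drop has probability $\pi$ and affects both halves. For $j=1,2$, a windy drop affecting only half $j$ has probability $\beta-\pi$. These three outcomes are mutually exclusive, and otherwise there is no drop.

Each load still sees a drop with probability $\beta$. The proof of Lemma 6 therefore shows that every controller has expected total cost at least $n\lambda J-n\lambda^2h^2\ell_0$.

Consider the two benchmarks that give one half the threshold $\Theta_1$ and the other half the threshold $\Theta$. Each has expected cost $n\lambda J$. Their realized costs differ by $\frac12\gamma D(y_1)|S|$, where $S$ is the difference between the numbers of windy drops of the two kinds.

With $\nu=2n\lambda(\beta-\pi)$, we have $\mathbb ES^2=\nu$ and $\mathbb ES^4\le\nu+3\nu^2$. For $\nu\ge1$, Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt\nu}2 .$$
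Comparing with the cheaper benchmark, the average regret is at least
$$\frac18\gamma D(y_1)\sqrt\nu-n\lambda^2h^2\ell_0 .$$
Taking $\lambda=\epsilon n^{-1/3}$ with a small constant $\epsilon$ gives order $T^{1/3}$. If $\Theta_1=0$, taking $\lambda=1$ gives order $\sqrt T$.

For the upper bound, end a round whenever any signal switches. Run (6) separately for each half, with $\kappa=0$ and $w\equiv\sqrt T$. In (1), let $p$ be the average of the two halves' continuum powers. By convexity, the excess continuum cost in a round is at most the average of the two quantities $\int g_re_r$.

For each half, Lemmas 1 and 3 give $\sum_r\|\delta_r\|_1\le2Mh\sqrt T$. Hence $V\le\Theta+4Mh\sqrt T$, and (7) gives
$$\sum_r\int g_re_r\le\tfrac12\Theta\sqrt T+\Lambda V .$$
Implement each half as in Section III-D, with independent offsets $\xi$. The proof of Lemma 5 applies, with the variance of the mean power now at most $M^2/(2N^2)$. The regret is therefore $O(\sqrt T+T/N^2)$. ∎

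## V. Conclusion

We have considered staggering thermal loads when nothing is assumed about the statistics of the wind or of the comfort setting. For a large population of identical loads with constant rates and a common setting, a local rule comes within $O(\log T)$ of the best staggering in hindsight. No admissible central controller has a worst-case regret of smaller order. With two comfort settings and a discomfort penalty, the worst-case regret is polynomial in $T$.

Several questions remain open. Our constant grows exponentially with the number of comfort levels, and we do not know whether this is necessary. For $\Theta_1>0$, we have not determined the best dependence on $N$, nor closed the gap between $T^{1/3}$ and $\sqrt T$ for two settings. Our proofs also do not cover temperature-dependent heating rates.

## References

[1] G. Sharma, L. Xie, and P. R. Kumar, "Optimal demand response policies for inertial thermal loads under stochastic renewable sources," arXiv:2412.04054, 2024.

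[2] A. Lesage-Landry and J. A. Taylor, "Setpoint tracking with partially observed loads," *IEEE Trans. Power Systems*, 2018.

[3] B. Marin Moreno, M. Brégère, P. Gaillard, and N. Oudjane, "Reimagining demand-side management with mean field learning," arXiv:2302.08190, 2023.

[4] N. Agarwal, B. Bullins, E. Hazan, S. M. Kakade, and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[5] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[6] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," *NeurIPS*, 2020.

[7] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[8] W. Kotłowski, W. M. Koolen, and A. Malek, "Online isotonic regression," *COLT*, 2016.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

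[10] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[11] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Machine Learning Research*, vol. 12, 2011.

[12] O. Anava, E. Hazan, and S. Mannor, "Online learning for adversaries with memory: Price of past mistakes," *NeurIPS*, 2015.

[13] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
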